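# The Convergence Rate of the Halpern Iteration via Running Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Lieder's tight residual bound for the Halpern iteration with step lengths $1/(k+2)$, applied to a nonexpansive mapping of a Hilbert space that has a fixed point. The iterates are the running means of an auxiliary sequence, and their images are the running means of the same sequence shifted by one place. The bound then follows from the updating formula for the sample variance and the triangle inequality. No potential function or multipliers have to be supplied.

**Key words:** Halpern iteration, nonexpansive mappings, rate of convergence, Cesàro means

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ satisfies $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in H$, and $\mathrm{Fix}(T)$ is its set of fixed points. Starting from $x_0\in H$, the iteration of Halpern [3] computes

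$$x_{k+1}:=\lambda_kx_0+(1-\lambda_k)T(x_k),\qquad \lambda_k:=\frac1{k+2}. \tag{1}$$

When $\mathrm{Fix}(T)\neq\emptyset$, the iterates converge to the fixed point nearest to $x_0$ [11]. The residuals $x_k-T(x_k)$ were shown to be of order $1/k$ in [8], and the exact worst case was determined by Lieder [5]. Kim [4] obtained the same rate for an equivalent proximal point method, and Park and Ryu [6] proved a matching lower bound for deterministic methods.

Lieder gave two proofs, one by semidefinite duality and one by rearranging a weighted sum of inequalities. The simplest earlier proof known to us, and the closest to ours, organizes that sum as a decreasing potential function; see [2], [7] and the recent account in [13, Section 4.1.1]. In each of these proofs a certificate (a matrix, a list of weights or a potential) is first written down and then verified against the recursion (1).

Our proof starts instead from the classical linear case. There $x_k$ is the Cesàro mean of $x_0,Tx_0,\dots,T^kx_0$ (compare [11]), and the residual telescopes as in the usual proof of the mean ergodic theorem. We show that this argument survives for nonlinear $T$ once the powers $T^jx_0$ are replaced by the sequence whose running means are the iterates. The only additional tool is Welford's formula for the sample variance [10], a form of Helmert's orthogonal decomposition, which we prove in one line. We are not aware of an earlier proof along these lines. The appendix compares it with the potential function proof.

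## 2 Main Result

**Theorem 2.1** (Lieder [5])**.** Let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. For every $x_0\in H$, the sequence (1) obeys

$$\frac12\|x_k-T(x_k)\|\le\frac{\|x_0-x_*\|}{k+1}\qquad\text{for all }k\in\mathbb N_0\text{ and all }x_*\in\mathrm{Fix}(T). \tag{2}$$

**Proof based on running means:**

The iteration commutes with translations, so we may assume $x_*=0$. Then $\|T(x)\|\le\|x\|$ for all $x$.

Put $z_0:=x_0$ and $z_j:=(j+1)x_j-jx_{j-1}$ for $j\ge1$. Since (1) reads $(j+1)T(x_j)=(j+2)x_{j+1}-x_0$, we have for all $j\ge0$

$$x_j=\frac{z_0+\dots+z_j}{j+1}\qquad\text{and}\qquad T(x_j)=\frac{z_1+\dots+z_{j+1}}{j+1}. \tag{3}$$

Any vectors $u_0,\dots,u_k\in H$ with running means $m_j:=(u_0+\dots+u_j)/(j+1)$ satisfy

$$\sum_{j=0}^k\|u_j\|^2=(k+1)\|m_k\|^2+\sum_{j=1}^kj(j+1)\|m_j-m_{j-1}\|^2. \tag{4}$$

Indeed, $u_0=m_0$, and for $j\geq1$ expanding the square of $u_j=(j+1)m_j-jm_{j-1}$ gives

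$$\|u_j\|^2=(j+1)\|m_j\|^2-j\|m_{j-1}\|^2+j(j+1)\|m_j-m_{j-1}\|^2,$$

which sums to (4).

No norm on the right of (4) increases when $T$ is applied to the means. By (3), applying $T$ to the running means of $z_0,\dots,z_k$ produces the running means of $z_1,\dots,z_{k+1}$. Hence

$$\|z_1\|^2+\dots+\|z_{k+1}\|^2\le\|z_0\|^2+\dots+\|z_k\|^2, \tag{5}$$

that is, $\|z_{k+1}\|\le\|z_0\|$. Subtracting the two equations in (3) now yields

$$(k+1)\|x_k-T(x_k)\|=\|z_0-z_{k+1}\|\le2\|z_0\|=2\|x_0-x_*\|.\qquad\square$$

**Remark 2.1.** The proof gives the constant in (2) a geometric meaning. The vector $(k+1)(x_k-T(x_k))$ joins two points $z_{k+1}$ and $z_0$ of the closed ball with center $x_*$ and radius $\|x_0-x_*\|$, so its length is at most the diameter. Equality holds in (2) exactly when these two points are antipodal.

**Remark 2.2.** The mapping $T$ is evaluated only at the $x_j$ and at $x_*$, never at the extrapolated points $z_j$ with $j\ge1$. The proof therefore applies unchanged to a nonexpansive self-map of a convex subset of $H$ that contains $x_0$ and a fixed point. Extrapolated points of this kind are familiar from the energy functions of momentum methods, see [9] and, for fixed point iterations, [1]. Here they are used through the shift relation (3).

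## 3 Tightness and choice of step lengths

Lieder showed with a piecewise linear map of the real line that (2) cannot be improved [5, Example 3.1]. Remark 2.1 points to another example. It is a plane rotation, a familiar worst case for fixed point methods, and is included for completeness.

**Example 3.1.** Fix $k\in\mathbb N_0$, let $T$ be the rotation of $\mathbb R^2$ by the angle $\pi/(k+1)$, and let $x_0\neq0$. The only fixed point is $x_*=0$. As $T$ is linear, (3) gives

$$z_1+\dots+z_{j+1}=T(z_0)+\dots+T(z_j)\qquad\text{for all }j\ge0,$$

so $z_j=T^jx_0$. In particular $z_{k+1}=-z_0$, and (2) is an equality for this $k$. $\square$

The proof also explains the role of the step lengths. Suppose that (1) is run with arbitrary $\lambda_j\in[0,1]$ and that the $z_j$ are defined as before. The first equation in (3) remains true, while

$$z_1+\dots+z_{j+1}-(j+1)T(x_j)=\big((j+2)\lambda_j-1\big)\big(x_0-T(x_j)\big).$$

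Thus, unless $T(x_j)=x_0$, the value $\lambda_j=1/(j+2)$ is the only one for which $T(x_j)$ is the shifted mean in (3).

## 4 Conclusions

With step lengths $1/(k+2)$, a nonexpansive mapping acts on the Halpern iterates as the shift acts on Cesàro means. In a Hilbert space, with the origin at a fixed point, identity (4) shows that this shift cannot increase the sums of squares in (5). The tight residual bound follows by cancelling the common terms. The inner product is used only to establish (4), an identity in which neither $T$ nor the iteration appears.

## 5 Appendix, comparison with the potential function proof

Nothing in this section is needed for Theorem 2.1. We recall the earlier argument in the shortest form we know. With $r_j:=x_j-T(x_j)$, one introduces

$$V_j:=j(j+1)\|r_j\|^2+2(j+1)\langle r_j,x_j-x_0\rangle,$$

which is the expression in [5, (12)]. Nonexpansiveness is restated as cocoercivity of $I-T$, which gives

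$$\|r_j-r_{j-1}\|^2\le2\langle r_j-r_{j-1},x_j-x_{j-1}\rangle. \tag{6}$$

From (1) one derives two expressions for the step,

$$x_j-x_{j-1}=\frac{x_0-x_j}{j}-r_{j-1}=\frac{x_0-x_{j-1}-jr_{j-1}}{j+1}.$$

In (6), the first is paired with $r_j$ and the second with $r_{j-1}$. After multiplying by $j(j+1)$, expanding and regrouping, one finds $V_j\le V_{j-1}$, hence $V_k\le V_0=0$. A second use of cocoercivity, $\|r_k\|^2\le2\langle r_k,x_k-x_*\rangle$, turns this into

$$(k+1)\|r_k\|^2\le2\langle r_k,x_0-x_*\rangle, \tag{7}$$

and the Cauchy–Schwarz inequality gives (2).

The two proofs use the same instances of nonexpansiveness with the same weights. This is to be expected, since the multipliers are unique within the general proof template of [12]. For $x_*=0$ we have $z_{k+1}=x_0-(k+1)r_k$, so that

$$V_k=\|z_{k+1}\|^2-\|z_0\|^2+(k+1)\big(\|x_k\|^2-\|T(x_k)\|^2\big),$$

and (7) is equivalent to $\|z_{k+1}\|\le\|z_0\|$. We therefore claim no new inequality.

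The simplification lies in the derivation. Section 2 needs no potential, no passage to cocoercivity, no matching of two forms of the step, and no separate estimate at the fixed point. Its only quadratic computation is the expansion of one square in two vectors, and the weights $j(j+1)$ come out of that expansion instead of being chosen in advance.

## References

1. Boţ, R. I., Chenchene, E., Fadili, J. M. (2024). Fast Krasnoselskii–Mann method with overrelaxation and preconditioners. arXiv:2411.18574.
2. Diakonikolas, J. (2020). Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Conference on Learning Theory*. arXiv:2002.08872.
3. Halpern, B. (1967). Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73(6), 957–961.
4. Kim, D. (2021). Accelerated proximal point method for maximally monotone operators. *Mathematical Programming*, 190, 57–87.
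5. Lieder, F. (2021). On the convergence rate of the Halpern-iteration. *Optimization Letters*, 15, 405–418. Numbering refers to the preprint of 15 February 2019.
6. Park, J., Ryu, E. K. (2022). Exact optimal accelerated complexity for fixed-point iterations. *International Conference on Machine Learning*.
7. Ryu, E. K., Yin, W. (2022). *Large-Scale Convex Optimization: Algorithms & Analyses via Monotone Operators*. Cambridge University Press.
8. Sabach, S., Shtern, S. (2017). A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27(2), 640–660.
9. Su, W., Boyd, S., Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153), 1–43.
10. Welford, B. P. (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4(3), 419–420.
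11. Wittmann, R. (1992). Approximation of fixed points of nonexpansive mappings. *Archiv der Mathematik*, 58(5), 486–491.
12. Yoon, T., Ryu, E. K., Grimmer, B. (2025). H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms. arXiv:2511.14915.
13. Yoon, T., Suh, J. J., Nguyen, E. D. H., Ying, B., Ma, S. (2026). Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization. arXiv:2606.26077.
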